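# Conditional Supports, Constant Shifts, and Identification of Multiple Treatment Effects: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newey and Stouli (2022) study an outcome that is linear in a constant and finitely many treatment dummies, with square-integrable random coefficients that are mean independent of the treatments given controls. Assuming that the second moment matrix of the regressors is nonsingular, they show that the average structural function is identified exactly when this matrix, conditional on the controls, is nonsingular with probability one. This note gives a simpler proof under the same assumptions. Sufficiency is the familiar conditional least squares formula. Necessity rests on the fact that the conditional support of the treatments has only finitely many possible values. Under conditional singularity, a constant vector can therefore be added to the coefficients on an event of positive probability without changing the data. The same construction gives the identified set for the mean coefficients in this model.

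**Keywords:** Treatment effect; Multiple treatments; Heterogeneous coefficients; Control variable; Identification; Conditional support.

## 1. Introduction

Many programs offer several treatments, whose effects differ across participants. A natural model writes the outcome as a linear function of treatment dummies with random coefficients. Selection makes the coefficients and the treatments dependent, and control variables are used to remove that dependence (Rosenbaum and Rubin, 1983; Imbens, 2000).

Newey and Stouli (2022, Theorem 1) determine when average effects can be recovered in this model. They assume that the coefficients are square integrable and mean independent of the treatments given the controls, and that the regressors are not collinear in the population. The average structural function is then identified if and only if the second moment matrix of the regressors given the controls is nonsingular with probability one. The harder half is necessity. Their argument chooses a null vector at each value of the controls, and then modifies this vector field so that its mean exists and is not zero.

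I show that no vector field is needed. The null space of the conditional second moment matrix depends only on which treatments can occur, and there are finitely many sets of treatments. So if the matrix is singular with positive probability, one fixed vector is a null vector on an event of positive probability. Adding that vector to the coefficients on that event proves necessity. The proof uses iterated expectations and elementary linear algebra, with no auxiliary lemma, eigenvalue bound or measurable selection.

## 2. Modeling of Treatment Effects

### 2.1 Modeling framework

The observed variables are an outcome $Y$, a vector of treatment dummies $D=\{D(1),\dots,D(T)\}^\top\in\{0,1\}^T$, and controls $X$ with an arbitrary distribution. The outcome is generated by

$$
Y=p(D)^\top\beta,\qquad p(D)=(1,D^\top)^\top, \tag{1}
$$

where $\beta$ is an unobserved random vector in $\mathbb R^{T+1}$. Several treatments may be received together. Treatments are called mutually exclusive if $D$ is always either the zero vector $0_T$ or one of the coordinate vectors $e_1,\dots,e_T$.

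**Assumption 1.** $E(\|\beta\|^2)<\infty$ and $E(\beta\mid D,X)=E(\beta\mid X)$.

### 2.2 The average structural function

The object of interest is $\mu(d)=p(d)^\top E(\beta)$, the mean outcome if everyone were assigned $d$. Treatment $t$ has average effect $\mu(e_t)-\mu(0_T)$.

Identification has its usual meaning. A *structure* is a distribution of $(\beta,D,X)$ that satisfies Assumption 1. Two structures are *observationally equivalent* if they imply, through (1), the same distribution of $(Y,D,X)$. We say that $\mu(D)$ is *identified* if, for every structure observationally equivalent to the true one, the average structural function $\bar\mu$ satisfies $\bar\mu(D)=\mu(D)$ with probability one.

## 3. Identification Analysis

### 3.1 Main results

Write

$$
M=E\{p(D)p(D)^\top\mid X\},\qquad S(X)=\{d\in\{0,1\}^T:\Pr(D=d\mid X)>0\},
$$

so that $S(X)$ is the conditional support of $D$. For a set $S\subseteq\{0,1\}^T$, let

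$$
S^\perp=\{v\in\mathbb R^{T+1}:p(d)^\top v=0\text{ for all }d\in S\}.
$$

The first result is Theorem 1 of Newey and Stouli (2022). Proofs are collected in the Appendix.

**Theorem 1.** *In model (1), let Assumption 1 hold and let $E\{p(D)p(D)^\top\}$ be nonsingular. Then $\mu(D)$ is identified if and only if $M$ is nonsingular with probability one.*

The binary case shows the idea behind necessity. On an event where nobody is treated, adding $(0,1)^\top$ to $\beta$ leaves $Y$ unchanged. On an event where everybody is treated, adding $(1,-1)^\top$ leaves $Y$ unchanged. If overlap fails with positive probability, one of these two events has positive probability, and the corresponding shift moves $E(\beta)$. With $T$ treatments the list of events is longer, but it is still finite.

The proof shows that the null space of $M$ is $S(X)^\perp$. The other two forms of the condition in Newey and Stouli (2022, Theorems 2 and 3) can be read off from this fact.

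**Corollary 1.** *With probability one, $M$ is nonsingular exactly when $\operatorname{var}(D\mid X)$ is nonsingular. For mutually exclusive treatments, this happens exactly when the scores $\Pr\{D(t)=1\mid X\}$, $t=1,\dots,T$, are all positive and sum to less than one.*

### 3.2 Extensions

Shifting $\beta$ separately for each value of $S(X)$ shows how much is lost when $M$ is singular. Let $\mathcal S$ be the finite collection of sets $S$ with $\Pr\{S(X)=S\}>0$, and let $N$ be the sum of the subspaces $S^\perp$ over $S\in\mathcal S$.

**Theorem 2.** *In model (1) under Assumption 1, the set of mean coefficient vectors of structures observationally equivalent to the true one is $E(\beta)+N$. Hence, for a fixed vector $c$, the quantity $c^\top E(\beta)$ is the same for all these structures if and only if $c$ lies in the span of $\{p(d):d\in S(X)\}$ with probability one.*

For example, let $T=2$, and let $S(X)$ take the two values $\{(0,0),(1,0)\}$ and $\{(0,1),(1,1)\}$, each with positive probability. The two spans meet in the line through $(0,1,0)^\top$. The average effect of the first treatment is therefore identified, although no single value $\mu(d)$ is.

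## 4. Discussion

The proof in Newey and Stouli (2022, Appendix B of the arXiv version) obtains sufficiency from a lemma that bounds the distance between two regression functions using the smallest eigenvalue of $M$. For necessity it takes a null vector $\Delta(x)$ at each $x$, a choice that must be measurable. It then finds a coordinate of $\Delta$ that is nonzero with positive probability, and sets $\Delta$ to zero where that coordinate vanishes. Finally, it changes signs to prevent cancellation and normalizes to obtain integrability.

Both that proof and the present one choose among finitely many events. Here the choice is among supports instead of coordinates, and this makes the other steps unnecessary. A constant vector times an indicator is measurable and bounded, and it cannot cancel in expectation. The construction also leaves $Y$ itself unchanged, so equivalence of the full observed distributions is immediate.

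The remaining ingredients are known. The sufficiency argument is the conditional least squares argument of Wooldridge (2004) and Graham and Pinto (2018, Proposition 1), the latter stated with conditional variances uniformly bounded away from singularity. I claim no novelty for it. Perturbing coefficients along a null vector is the device used by Newey and Stouli, and it goes back to the theory of estimable functions (Rao, 1973, Chapter 4). Botosaru and Powell (2026) use it for random coefficients whose moments do not vary with the regressors. The expansion of $M$ into rank one matrices appears, for mutually exclusive treatments, in the proof of Theorem 3 of Newey and Stouli (2022). Theorem 2 above is a conditional form of the classical estimability criterion, and a similar span condition underlies the pseudoinverse estimator of Swaminathan et al. (2017). The contribution of this note is the reduction to a constant shift on one value of the conditional support.

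That reduction uses the fact that $D$ has finitely many values, as it does in Theorem 1. It does not cover the more general regressors studied by Newey and Stouli (2025), for which the null space can vary continuously with $X$. As in the original theorem, necessity refers to a model in which only Assumption 1 restricts $\beta$. Further restrictions, such as a parametric form for $E(\beta\mid X)$, may rule out the shift.

## Appendix. Proofs

Throughout, $p$ stands for $p(D)$. The conditional probabilities $\pi_d=\Pr(D=d\mid X)$ are taken to be nonnegative and to sum to one, and $M=\sum_d\pi_d\,p(d)p(d)^\top$.

### Proof of Theorem 1

*Sufficiency.* By (1), iterated expectations and Assumption 1,

$$
E(pY\mid X)=E\{pp^\top E(\beta\mid D,X)\mid X\}=M\,E(\beta\mid X). \tag{2}
$$

If $M$ is nonsingular with probability one, then $E(\beta)=E\{M^{-1}E(pY\mid X)\}$. The right side depends only on the distribution of $(Y,D,X)$, so $\mu(D)$ is identified.

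*Necessity.* Since $v^\top Mv=\sum_d\pi_d\{p(d)^\top v\}^2$, the null space of $M$ is $S(X)^\perp$. Suppose that $M$ is singular with positive probability. Because $S(X)$ has finitely many possible values, there are a fixed set $S$ and a fixed nonzero $v\in S^\perp$ such that the event $A=\{S(X)=S\}$ has positive probability. Put

$$
\bar\beta=\beta+\mathbb 1_A\,v .
$$

The added term is a bounded function of $X$, so $\bar\beta$ satisfies Assumption 1. On $A$ we have $\pi_d=0$ for every $d\notin S$, so almost surely on $A$ we have $D\in S$ and hence $p^\top v=0$. Thus $p^\top\bar\beta=Y$ with probability one, and the two structures are observationally equivalent. However,

$$
\bar\mu(D)-\mu(D)=\Pr(A)\,p^\top v ,
$$

which is nonzero with positive probability because $E\{(p^\top v)^2\}=v^\top E(pp^\top)v>0$. So $\mu(D)$ is not identified. ∎

### Proof of Corollary 1

The matrix $M$ is singular exactly when $S(X)^\perp$ contains a nonzero vector $(v_0,w^\top)^\top$. Since $S(X)$ is nonempty, such a vector exists exactly when $w^\top d$ is constant on $S(X)$ for some $w\ne0$. This says that $w^\top\operatorname{var}(D\mid X)w=0$ for some $w\neq0$.

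The vectors $p(0_T),p(e_1),\dots,p(e_T)$ form a basis of $\mathbb R^{T+1}$. For mutually exclusive treatments, $S(X)^\perp=\{0\}$ therefore holds exactly when $S(X)$ contains all of $0_T,e_1,\dots,e_T$. The result follows from $\pi_{e_t}=\Pr\{D(t)=1\mid X\}$ and $\pi_{0_T}=1-\sum_t\pi_{e_t}$. ∎

### Proof of Theorem 2

Take any element $\sum_{S\in\mathcal S}v_S$ of $N$, with $v_S\in S^\perp$, and put

$$
\bar\beta=\beta+\sum_{S\in\mathcal S}\frac{\mathbb 1\{S(X)=S\}}{\Pr\{S(X)=S\}}\,v_S .
$$

As in the proof of Theorem 1, each added term is a bounded function of $X$ that leaves $Y$ unchanged with probability one. This gives an observationally equivalent structure with mean $E(\beta)+\sum_S v_S$.

Conversely, take any observationally equivalent structure, and let $\Delta(X)$ be its conditional mean coefficient vector given $X$, minus $E(\beta\mid X)$. Applying (2) to both structures gives $M\Delta(X)=0$. Hence $\Delta(X)\in S(X)^\perp\subseteq N$ with probability one, and the difference of the mean coefficient vectors, $E\{\Delta(X)\}$, lies in $N$.

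Finally, the linear function $b\mapsto c^\top b$ is constant on $E(\beta)+N$ exactly when $c$ is orthogonal to $S^\perp$ for every $S\in\mathcal S$. This is the same as $c$ lying in the span of $\{p(d):d\in S\}$ for every $S\in\mathcal S$. ∎
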